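# Finite Confluent Completions of Term Rewriting Systems with Unique Normal Forms w.r.t. Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to show that a term rewriting system (TRS) has unique normal forms w.r.t. conversion (UNC) is to make it confluent by adding rules that change neither convertibility nor the normal forms. This is the principle of the UNC completion of Aoto and Toyama (2018). We ask when finitely many rules are enough. We consider finite TRSs with UNC over a finite signature that contains a constant. Every such TRS turns out to have a finite confluent conservative extension with the same normal forms that uses at most one new function symbol, which is unary. New constants alone do not suffice in general. No new symbol is needed if the TRS is shallow, or is left-linear and right-ground, or contains the K-rule of combinatory logic. In particular, combinatory logic with surjective pairing has a finite confluent presentation with its usual normal forms. In general, the existence of a finite completion without new symbols is $\Sigma^0_3$-complete, even for linear TRSs with UNC.

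## 1 Introduction

A TRS has *unique normal forms w.r.t. conversion* (UNC) if no two distinct normal forms are convertible. Confluence (CR) is sufficient for UNC but not necessary. The best-known example is $CL_{\mathrm{sp}}$, combinatory logic with surjective pairing, which is not confluent [Klo80] and has UNC [dV99].

Even so, a proof of UNC is often a confluence proof for a larger system. Aoto and Toyama turned this observation into a procedure, *UNC completion*, which rests on the following fact.

**Proposition 1** ([AT18, Section 5]). *Let $\mathcal S\supseteq\mathcal R$ have the same convertibility and the same normal forms as $\mathcal R$. If $\mathcal S$ is confluent, then $\mathcal R$ has UNC.*

We call such a confluent $\mathcal S$ a *completion* of $\mathcal R$. The procedure searches for a finite completion and is parameterized by a confluence criterion. When it fails on a TRS with UNC, the search or the criterion may be too weak. It is also conceivable that there is nothing to find. This leads to our question:

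> Does every finite TRS with UNC have a finite completion? If not, what has to be added to the signature?

The closest earlier result was obtained by Middeldorp on the way to the modularity of UNC.

**Proposition 2** ([Mid89]). *Every TRS with UNC has a confluent conservative extension with the same normal forms.*

That extension sends terms to chosen representatives of their conversion classes, and it has infinitely many rules in general. For *terminating* confluent systems, the finiteness question is classical. A new generator can make a finite completion of a monoid presentation possible [KN85], but some finitely presented monoids with decidable word problem have none over any generating set [Squ87]. In our question termination is not required, and the normal forms are prescribed. We know of no earlier study of it.

We obtain the following results for finite TRSs over a finite signature with a constant.

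- Every TRS with UNC has a finite completion with at most one auxiliary symbol, which is unary (Theorem 13). This is optimal: for a three-rule string rewriting system with UNC, no number of auxiliary constants is enough (Example 14).
- With one binary auxiliary symbol, the extension can be written down in polynomial time. It is confluent exactly when the given TRS has UNC (Corollary 10).
- A TRS with UNC needs no auxiliary symbol if some term with two distinct variables is convertible to one of them (Theorem 8). This covers $CL_{\mathrm{sp}}$.
- Shallow TRSs with UNC and left-linear right-ground TRSs with UNC need no auxiliary symbol either (Theorem 15).
- Two other UNC criteria used in [AT18], strong non-overlap and right-reducibility, each apply to a TRS that has no finite completion over its own signature (Examples 18 and 19).
- Whether a finite completion exists over the given signature is $\Sigma^0_3$-complete, already for linear TRSs with UNC (Theorem 20).

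The negative results hold for UNC completion with any confluence criterion. The positive results concern the existence of completions. We do not claim that a search driven by critical pairs finds them, or that a syntactic criterion recognizes their confluence.

Section 2 fixes notation. Section 3 gives the basic construction, and Section 4 reduces the auxiliary signature to one unary symbol. Section 5 treats shallow and left-linear right-ground TRSs. Section 6 contains the remaining negative results, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

We use the standard notions of term rewriting [BN98]. A *rewrite rule* $l\to r$ satisfies $l\notin\mathcal V$ and $\mathcal V(r)\subseteq\mathcal V(l)$, and a TRS is a set of rewrite rules. Normal forms, CR and UNC refer to all terms in $\mathrm T(\mathcal F,\mathcal V)$, where $\mathcal V$ is countably infinite. A TRS is *shallow* if variables occur only at depth at most one on both sides of its rules.

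Throughout, **$\mathcal R$ is a finite TRS over a finite signature $\mathcal F$ that contains a constant $c$**. We write $\sim$ for $\leftrightarrow^*_{\mathcal R}$. A *class* is an equivalence class of $\sim$, and *reducible* means $\mathcal R$-reducible.

**Definition 3.** Let $\mathcal G$ be a set of function symbols disjoint from $\mathcal F$. A TRS $\mathcal S\supseteq\mathcal R$ over $\mathcal F\cup\mathcal G$ is a *faithful extension* of $\mathcal R$ if

1. $\leftrightarrow^*_{\mathcal S}$ coincides with $\sim$ on $\mathrm T(\mathcal F,\mathcal V)$, and
2. $\mathrm{NF}(\mathcal S)=\mathrm{NF}(\mathcal R)$.

A confluent faithful extension is a *completion with auxiliary symbols $\mathcal G$*. The word *completion* alone means that $\mathcal G=\emptyset$.

Faithful extensions compose, and a faithful extension has UNC iff $\mathcal R$ has. Call a rewrite rule $l\to r$ *admissible* if $l\sim r$ and $l$ is reducible. For $\mathcal G=\emptyset$, the faithful extensions are exactly the extensions by admissible rules.

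Both UNC completion and the rule reversing transformation of [AT18] preserve convertibility and normal forms. If they produce a confluent TRS $\mathcal S$, then $\mathcal R\cup\mathcal S$ is a finite completion of $\mathcal R$.

The assumption of a constant cannot be dropped. The TRS $\{g(x,y)\to f(x),\ g(x,y)\to f(y),\ f(x)\to f(x)\}$ has UNC, since no step starts or ends in a normal form. Here $f(x)\sim f(y)$, and a common reduct of these terms in any TRS must be ground. If a signature has no constant, adding $c$ together with the rule $c\to c$ is a faithful extension.

The *support* of a term $t$, or of its class, is
$$\mathrm{supp}(t)=\bigcap_{u\sim t}\mathcal V(u).$$
The second part of the next lemma is from [AT18].

**Lemma 4.**

1. *Substituting ground terms for variables outside $\mathrm{supp}(t)$ does not change the class of $t$. Hence every class has a member $u$ with $\mathcal V(u)=\mathrm{supp}(u)$.*
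2. *If $\mathcal R$ has UNC and $t$ is a normal form, then $\mathcal V(t)=\mathrm{supp}(t)$.*

*Proof.* If $u\sim t$ and $x\notin\mathcal V(u)$, then $t\{x\mapsto w\}\sim u\sim t$ for every term $w$. This gives (1). If moreover $t$ is a normal form containing $x$, then taking a fresh variable for $w$ yields a second normal form in the class of $t$. This gives (2). ∎

## 3 Completion by tokens

If every step of a conversion could be used as a rewrite step, confluence would be immediate. Two restrictions prevent this. The left-hand side of an admissible rule must be reducible, and its right-hand side must not contain new variables. We deal with the first in Section 3.1 and with the second in Section 3.2.

### 3.1 Tokens and guides

**Definition 5.**

1. A *token* is a non-variable term $I$ with $\mathcal V(I)=\{x\}$ and $I\sim x$.
2. A *projection* is a term $K$ with $\mathcal V(K)=\{x,y\}$ and $K\sim x$, where $x\ne y$.
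3. Let $\mathcal Q$ be a finite set of pairs $u\to v$ with $u\sim v$ and $\mathcal V(v)\subseteq\mathcal V(u)$. Here $u$ may be a normal form or even a variable. Let $\to_{\mathcal Q}$ be the closure of $\mathcal Q$ under substitutions and contexts. Then $\mathcal Q$ is a *guide* if every class $E$ has a member $t_E$ such that $s\to^*_{\mathcal Q}t_E$ for all $s\in E$, and $t_E$ is a normal form whenever $E$ contains one.

The idea is that a redex anywhere in a term emits a token. The token travels to the place where a step of the guide is wanted, and its presence makes that step admissible.

**Lemma 6.** *If $\mathcal R$ has UNC, a token and a guide, then $\mathcal R$ has a finite completion.*

*Proof.* Write $I[t]$ for $I\{x\mapsto t\}$. Let $\mathcal S$ consist of $\mathcal R$ and the rules
$$
\begin{array}{rcll}
l&\to&I[l] & (l\to r\in\mathcal R),\\
I[x]&\to&x,\\
f(x_1,\dots,I[x_i],\dots,x_n)&\rightleftarrows&I[f(x_1,\dots,x_n)] & (f\in\mathcal F,\ 1\le i\le n),\\
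I[u]&\to&I[v] & (u\to v\in\mathcal Q).
\end{array}
$$
Since $I\sim x$ and $I\neq x$, UNC implies that $I$ is reducible, and so are its instances. Thus all these rules are admissible.

By induction on a context $C$, the rules in the third line rewrite $C[I[t]]$ and $I[C[t]]$ to each other. It follows that $s\to^*_{\mathcal S}I[s]$ for every reducible $s$, and that $s\to_{\mathcal Q}t$ implies $I[s]\to^*_{\mathcal S}I[t]$.

Let $s$ belong to the class $E$. If $s$ is a normal form, then $s=t_E$ by UNC. Otherwise
$$s\to^*_{\mathcal S}I[s]\to^*_{\mathcal S}I[t_E]\to_{\mathcal S}t_E .$$
Hence $\mathcal S$ is confluent. ∎

### 3.2 Projections

To run an erasing rule backwards, one has to supply the erased terms. Their variables may occur only in a distant part of the current term. The second argument of a projection provides a place to build these terms and a means to carry them.

**Lemma 7.** *If $\mathcal R$ has UNC and a projection, then $\mathcal R$ has a guide.*

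*Proof.* Write $s\triangleleft u$ for $K\{x\mapsto s,\ y\mapsto u\}$, and let $\triangleleft$ associate to the left. Let $\mathcal Q$ consist of the following pairs. Here $f$ ranges over $\mathcal F$ (constants included), $l\to r$ ranges over $\mathcal R$, and $z_1,\dots,z_m$ lists $\mathcal V(l)\setminus\mathcal V(r)$.
$$
\begin{array}{lrcl}
(a)& x&\rightleftarrows& x\triangleleft x\\
(b)& x\triangleleft y&\to& x\\
(c)& x\triangleleft f(y_1,\dots,y_n)&\to& x\triangleleft y_i\\
(d)& x\triangleleft y_1\triangleleft\dots\triangleleft y_n&\to& x\triangleleft f(y_1,\dots,y_n)\\
(e)& f(x_1,\dots,x_n)\triangleleft y&\to& f(x_1,\dots,x_i\triangleleft y,\dots,x_n)\\
(f)& l&\to& r\\
(g)& r\triangleleft z_1\triangleleft\dots\triangleleft z_m&\to& l
\end{array}
$$
Each pair has convertible sides and introduces no variable.

*Claim 1. If $\mathcal V(u)\subseteq\mathcal V(s)$, then $s\to^*_{\mathcal Q}s\triangleleft u$.* We use induction on $u$. For a variable, apply $(a)$ and then $(c)$ repeatedly. For $u=f(u_1,\dots,u_n)$, the induction hypothesis gives
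$$s\to^*_{\mathcal Q}s\triangleleft u_n\to^*_{\mathcal Q}s\triangleleft u_{n-1}\triangleleft u_n\to^*_{\mathcal Q}\cdots\to^*_{\mathcal Q}s\triangleleft u_1\triangleleft\dots\triangleleft u_n,$$
and $(d)$ applies.

*Claim 2. If $t\to_{\mathcal R}s$ and $\mathcal V(t)\subseteq\mathcal V(s)$, then $s\to^*_{\mathcal Q}t$.* Let $t=C[l\sigma]$ and $s=C[r\sigma]$. By Claim 1, $(e)$ and $(g)$,
$$s\to^*_{\mathcal Q}s\triangleleft z_1\sigma\triangleleft\dots\triangleleft z_m\sigma\to^*_{\mathcal Q}C[r\sigma\triangleleft z_1\sigma\triangleleft\dots\triangleleft z_m\sigma]\to_{\mathcal Q}t .$$

*Claim 3. If $s\sim t$ and $\mathcal V(t)\subseteq\mathcal V(s)$, then $s\to^*_{\mathcal Q}t$.* Take a conversion from $s$ to $t$, and replace its variables outside $\mathcal V(s)$ by $c$. Performing it at each occurrence of $x$ in $K$ gives a conversion from $s\triangleleft s$ to $t\triangleleft s$. Since $y$ occurs in $K$, every term of this conversion has exactly the variables of $s$. By $(f)$ and Claim 2,
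$$s\to_{\mathcal Q}s\triangleleft s\to^*_{\mathcal Q}t\triangleleft s\to_{\mathcal Q}t .$$

By Lemma 4, we can choose $t_E\in E$ with $\mathcal V(t_E)=\mathrm{supp}(t_E)$, taking the normal form if $E$ has one. Claim 3 shows that $\mathcal Q$ is a guide. ∎

**Theorem 8.** *Suppose that $\mathcal R$ has a projection. Then $\mathcal R$ has UNC iff it has a finite completion.*

*Proof.* The term $x\triangleleft x$ is a token. Apply Lemmas 6 and 7, and Proposition 1 for the converse. ∎

**Example 9.** Every TRS that contains the rule $\mathsf K\,x\,y\to x$ has the projection $\mathsf K\,x\,y$. Consider
$$
CL_{\mathrm{sp}}=\left\{\begin{array}{ll}
\mathsf S\,x\,y\,z\to x\,z\,(y\,z)\qquad & \mathsf D_1(\mathsf D\,x\,y)\to x\\
\mathsf K\,x\,y\to x & \mathsf D_2(\mathsf D\,x\,y)\to y\\
\mathsf I\,x\to x & \mathsf D\,(\mathsf D_1x)(\mathsf D_2x)\to x
\end{array}\right\}.
$$
It has UNC [dV99]. Hence finitely many additional unconditional rules make it confluent, with no change of signature, convertibility or normal forms. This argument uses de Vrijer's theorem and does not reprove it.

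**Corollary 10.** *From $\mathcal R$ and $\mathcal F$ one can compute in polynomial time a finite faithful extension $\mathcal R^+$, with one binary auxiliary symbol, such that $\mathcal R$ has UNC iff $\mathcal R^+$ is confluent.*

*Proof.* Let $k$ be a new binary symbol. Replacing every subterm $k(s,t)$ by $s$ shows that $\mathcal R'=\mathcal R\cup\{k(x,y)\to x\}$ is a faithful extension. Let $\mathcal R^+$ be the TRS built from $\mathcal R'$ in Lemmas 7 and 6, with $K=k(x,y)$ and $I=k(x,x)$. Its rules are admissible for $\mathcal R'$ whether or not $\mathcal R$ has UNC, because $I$ is a redex. It is confluent if $\mathcal R$ has UNC, and the converse holds by faithfulness. ∎

## 4 One unary auxiliary symbol

A new unary symbol $h$ with the rule $h(x)\to x$ provides a token. It does not always provide a guide, as Example 19 will show. In general $h$ needs a different meaning.

Call the $i$-th argument of $f\in\mathcal F$ *essential* if $x_i\in\mathrm{supp}(f(x_1,\dots,x_n))$. We distinguish two cases. Both lemmas are proved in the Appendix.

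**Lemma 11.** *If $\mathcal R$ has UNC and every function symbol has at most one essential argument, then $\mathcal R$ has a guide.*

**Lemma 12.** *Suppose that $\mathcal R$ has UNC and no projection, and that some function symbol has at least two essential arguments. Let $h$ be a new unary symbol. Then there is a term $K$ over $\mathcal F\cup\{h\}$ with $\mathcal V(K)=\{x,y\}$ such that $\mathcal R\cup\{K\to x,\ h(x)\to h(x)\}$ is a faithful extension of $\mathcal R$.*

The proof of Lemma 12 interprets $h$ in the free algebra of $\mathcal R$. On most elements $h$ is an encoder, which sends them injectively to variables. On distinct variables, an operation with two essential arguments behaves as a pairing function. On the codes of certain pairs, the same $h$ acts as a decoder. The absence of a projection is what keeps these two uses apart.

**Theorem 13.** *$\mathcal R$ has UNC iff it has a finite completion with at most one auxiliary symbol, which is unary.*

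*Proof.* A confluent faithful extension yields UNC. Conversely, suppose that $\mathcal R$ has UNC. If it has a projection, use Theorem 8. If every symbol has at most one essential argument, the same is true for the faithful extension $\mathcal R\cup\{h(x)\to x\}$. This extension has the token $h(x)$, so Lemmas 11 and 6 apply to it. In the remaining case, apply Theorem 8 to the extension given by Lemma 12. ∎

The unary symbol cannot be replaced by constants.

**Example 14.** Let $\mathsf p,\mathsf q,\mathsf a,\mathsf b,\mathsf e$ be unary, and write $\mathsf{pq}(x)$ for $\mathsf p(\mathsf q(x))$. Let
$$\mathcal R=\{\ \mathsf p(x)\to\mathsf p(x),\quad \mathsf{qb}(x)\to\mathsf{aq}(x),\quad \mathsf{pq}(x)\to\mathsf e(x)\ \}.$$
The term $\mathsf{pqb}^n(x)$ reduces to both $\mathsf{pa}^n\mathsf q(x)$ and $\mathsf{eb}^n(x)$. So $\mathcal R$ has the same convertibility as
$$\mathcal T=\{\mathsf{qb}(x)\to\mathsf{aq}(x)\}\cup\{\mathsf{pa}^n\mathsf q(x)\to\mathsf{eb}^n(x)\mid n\ge0\}.$$
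The TRS $\mathcal T$ terminates: compare first the number of $\mathsf p$'s and then the number of $\mathsf b$'s. Its critical pairs $\langle\mathsf{pa}^{n+1}\mathsf q(x),\mathsf{eb}^{n+1}(x)\rangle$ are joinable, so it is confluent. Since $\mathrm{NF}(\mathcal R)\subseteq\mathrm{NF}(\mathcal T)$, the TRS $\mathcal R$ has UNC.

Let $\mathcal S$ be a finite faithful extension whose auxiliary symbols are constants, and let $n$ exceed the size of its left-hand sides. Suppose that $l\to r\in\mathcal S$ applies to a subterm of $\mathsf{pa}^n\mathsf q(x)$. Then $l$ is a reducible term over $\mathcal F$, so $l=\mathsf{pa}^i(y)$ for some $i$. This term is alone in its class.

If $r$ contained a constant, it would be ground, and we would get $\mathsf{pa}^i(y)\sim\mathsf{pa}^i(y')$ for any variable $y'$. So $r$ is a term over $\mathcal F$, and $r=l$. Thus $\mathsf{pa}^n\mathsf q(x)$ rewrites only to itself, although it is convertible to the normal form $\mathsf{eb}^n(x)$. Hence $\mathcal S$ is not confluent.

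## 5 Shallow and left-linear right-ground TRSs

UNC is decidable for left-linear right-ground TRSs [DHLT90] and for shallow TRSs [RMV17]. On both classes, the principle of UNC completion is complete without any change of signature.

**Theorem 15.** *Let $\mathcal R$ be shallow, or left-linear and right-ground. Then $\mathcal R$ has UNC iff it has a finite completion.*

The proof is in the Appendix. In the shallow case it replaces by variables those arguments that do not represent ground terms of the rules. This abstraction is taken from [RMV17], which builds on [CHJ94].

The hypotheses leave little room. Example 14 is linear and has variables only at depth at most two. Example 17 below is right-ground and has a single non-left-linear rule.

## 6 TRSs without finite completion

In Example 14, a conversion has to begin far from the only redex, and no admissible rule of bounded size covers both places. The next lemma gives a reusable form of this argument. The *distance* between two positions is the length of the path joining them in the term tree.

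**Lemma 16.** *Let $\mathsf b$ be a constant, $z$ a variable and $\theta=\{z\mapsto\mathsf b\}$. Suppose that for infinitely many $n$ there is a set $X_n$ of terms without $\mathsf b$, closed under $\leftrightarrow_{\mathcal R}$, such that*

1. *for every $u\in X_n$, the term $u\theta$ is reducible, and each of its redex positions has distance at least $n$ from each occurrence of $\mathsf b$;*
2. *for some $u\in X_n$, the term $u\theta$ is convertible to a normal form.*

*Then $\mathcal R$ has no finite completion.*

*Proof.* Let $\mathcal S$ be a finite set of admissible rules. Take such an $n$ greater than the size of its left-hand sides. Suppose that $u\in X_n$ and $u\theta=C[l\sigma]$ with $l\to r\in\mathcal S$.

Since $l$ is reducible, one of its non-variable positions is a redex position of $u\theta$. By (1), $l$ does not contain $\mathsf b$. Replacing $\mathsf b$ by $z$ in $C$ and $\sigma$ therefore gives $u=C'[l\sigma']$. Then $u'=C'[r\sigma']\sim u$, so $u'\in X_n$, and $C[r\sigma]=u'\theta$.

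Thus $X_n\theta$ is closed under $\to_{\mathcal S}$ and contains no normal form. By (2), $\mathcal S$ is not a completion. ∎

**Example 17.** Consider the right-ground TRS
$$\mathcal R=\{\ \mathsf o\to\mathsf o,\quad \mathsf p(\mathsf o,\mathsf b)\to\mathsf b,\quad \mathsf p(\mathsf s(x),\mathsf p(x,\mathsf b))\to\mathsf b\ \}.$$
By induction, $\mathsf p(\mathsf s^n(\mathsf o),\mathsf b)\sim\mathsf b$. Let $\mathcal T$ consist of the third rule and the rules $\mathsf p(\mathsf s^n(\mathsf o),\mathsf b)\to\mathsf b$ for $n\ge0$. It terminates, and its critical pairs $\langle\mathsf p(\mathsf s^{n+1}(\mathsf o),\mathsf b),\mathsf b\rangle$ are joinable. As in Example 14, it follows that $\mathcal R$ has UNC. Lemma 16 applies with $X_n=\{\mathsf p(\mathsf s^n(\mathsf o),z)\}$ for $n\ge1$.

**Example 18.** The first three rules below are Klop's non-confluent system [Klo80] with an added parameter.
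$$
\mathcal R=\left\{\begin{array}{ll}
\mathsf d(x,x,y)\to\mathsf m(y) & \mathsf m(\mathsf s(y))\to\mathsf t(\mathsf m(y))\\
\mathsf f(x,y)\to\mathsf d(x,\mathsf f(x,y),y)\qquad & \mathsf m(\mathsf b)\to\mathsf b\\
\mathsf a(y)\to\mathsf f(\mathsf a(y),y)
\end{array}\right\}
$$
The linearized left-hand sides do not overlap. So $\mathcal R$ is strongly non-overlapping and has UNC by conditional linearization [dV99].

We have $\mathsf a(y)\to^*\mathsf m(y)$, and hence $\mathsf f(\mathsf m(y),y)\sim\mathsf m(y)$. Therefore $\mathsf f(\mathsf t^n(\mathsf b),\mathsf s^n(\mathsf b))$ is convertible to the normal form $\mathsf t^n(\mathsf b)$. Put
$$w_0=\mathsf f(\mathsf t^n(z),\mathsf s^n(z)),\qquad w_{j+1}=\mathsf d(\mathsf t^n(z),w_j,\mathsf s^n(z)).$$
Only the $\mathsf f$-rule applies to these terms, in either direction. So $X_n=\{w_j\mid j\ge0\}$ is closed under $\leftrightarrow_{\mathcal R}$. The only redex of $w_j\theta$ is at the symbol $\mathsf f$. By Lemma 16, $\mathcal R$ has no finite completion.

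In the next example the obstacle is the variable condition on rules.

**Example 19.** Let
$$
\mathcal R=\left\{\begin{array}{ll}
\mathsf p(\mathsf s(x))\to\mathsf t(\mathsf p(x))\qquad & \mathsf p(x)\to\mathsf p(x)\\
\mathsf p(\mathsf g(x))\to\mathsf a & \mathsf a\to\mathsf a\\
\mathsf f(x,\mathsf p(x))\to\mathsf b & \mathsf b\to\mathsf b
\end{array}\right\}.
$$
All right-hand sides are reducible, so $\mathcal R$ has UNC [AT18]. The class of $\mathsf t^n(\mathsf a)$ consists of this term and the terms $\mathsf t^j\mathsf p\,\mathsf s^{n-j}\mathsf g(w)$, for $0\le j\le n$ and arbitrary $w$. Hence every member of
$$Y_n=\{\mathsf f(\mathsf s^n\mathsf g(x),v)\mid v\sim\mathsf t^n(\mathsf a),\ x\notin\mathcal V(v)\}$$
is convertible to $\mathsf b$.

Let $\mathcal Q$ be any finite set of pairs $u\to u'$ with $u\sim u'$ and $\mathcal V(u')\subseteq\mathcal V(u)$. Let $n$ exceed the size of all these $u$. We check that $Y_n$ is closed under $\to_{\mathcal Q}$.

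- A step in the first argument changes nothing, since that argument is alone in its class.
- A step in the second argument preserves its class and cannot introduce $x$.
- For a root step, either $u$ is a variable and $u'=u$, or $u=\mathsf f(\mathsf s^i(y),w)$. In the latter case $w$ is built from $\mathsf t,\mathsf p,\mathsf s$ and a variable other than $y$. No conversion from such a $u$ has a root step, so $u'=\mathsf f(\mathsf s^i(y),w')$ with $w'\sim w$ and $\mathcal V(w')=\mathcal V(w)$.

Members of $Y_n$ contain $x$, whereas reducts of $\mathsf b$ are ground, so they have no common $\mathcal Q$-reduct. Thus no finite confluent TRS over $\mathcal F$ has the convertibility of $\mathcal R$, whatever its normal forms. Moreover, $\mathcal R\cup\{h(x)\to x\}$ has no finite completion, since erasing $h$ from one would give a set $\mathcal Q$ that joins these terms.

Finally, we determine how hard it is to tell whether a finite completion exists.

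**Theorem 20.** *The set of finite TRSs that have a finite completion is $\Sigma^0_3$-complete. Hardness holds already for linear TRSs with UNC.*

For comparison, UNC is a $\Pi^0_1$ property and CR is a $\Pi^0_2$ property. The proof is in the Appendix.

## 7 Conclusion

We have determined what the principle behind UNC completion needs in order to be complete. Over the given signature it is incomplete for every confluence criterion, and it subsumes neither conditional linearization nor right-reducibility. For signatures with a constant, it is complete for shallow TRSs, left-linear right-ground TRSs and TRSs with a projection. One additional unary symbol makes it complete for all finite TRSs over such signatures.

The completions built from tokens are non-terminating, and we derive their confluence from UNC. Whether a limited use of token rules helps confluence tools in practice remains to be tested.

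## A Omitted Proofs

### Proof of Lemma 11

Let $t^\circ$ be obtained from $t$ by replacing every inessential argument of every function symbol by $c$. Call $t$ *pruned* if $t^\circ=t$. By Lemma 4, $t^\circ\sim t$. A pruned term has at most one variable occurrence.

Every normal form is pruned. Indeed, replacing an inessential argument in a normal form by a fresh variable would give a different normal form in the same class. So we can choose each $t_E$ pruned and with $\mathcal V(t_E)=\mathrm{supp}(t_E)$, taking the normal form if $E$ has one.

A *link* is a pair $(l^\circ,r^\circ)$ or $(r^\circ,l^\circ)$ with $l\to r\in\mathcal R$. If $s\leftrightarrow_{\mathcal R}t$, then either $s^\circ=t^\circ$, or
$$s^\circ=D[u\tau]\quad\text{and}\quad t^\circ=D[v\tau]$$
for a link $(u,v)$, a context $D$ without variables, and a substitution $\tau$ with pruned values.

Call a link *regular* if $\mathcal V(u)=\mathcal V(v)$. For an irregular link these two sets are disjoint, so all instances of $u$ and of $v$ lie in one class. Let $\mathcal Q$ consist of the following pairs:

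- $f(x_1,\dots,x_n)\to f(x_1,\dots,x_n)^\circ$, for $f\in\mathcal F$;
- $u\to v$, for each regular link $(u,v)$;
- $u\to\bar v$, for each irregular link $(u,v)$, where $\bar v$ is $v$ with its variable, if any, replaced by $c$;
- $v\to v\{y\mapsto f(y,\dots,y)^\circ\}$, for each irregular link $(u,v)$ with $\mathcal V(v)=\{y\}$ and each $f\in\mathcal F$.

The pairs of the last kind build any pruned ground term at the position of $y$, from the inside out. Hence, for an irregular link, $u\sigma\to^*_{\mathcal Q}v\tau$ whenever $\tau$ has pruned ground values on $\mathcal V(v)$.

Let $s\in E$. Then $s\to^*_{\mathcal Q}s^\circ$, and $s^\circ$ is connected to $t_E$ by a sequence of link steps as above. If all of them are regular, they are $\mathcal Q$-steps. Otherwise $E$ contains a ground term $D[\bar v]$, and so $t_E$ is ground. Substitute $c$ for all variables in the terms that follow the first irregular step. The resulting sequence still leads from $s^\circ$ to $t_E$, and each of its steps is now a $\mathcal Q$-reduction. Thus $\mathcal Q$ is a guide. ∎

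### Proof of Lemma 12

Let $A=\mathrm T(\mathcal F,\mathcal V)/{\sim}$. By UNC, we may regard $\mathcal V$ as a subset of $A$, and $\mathrm{supp}(z)=\{z\}$ for $z\in\mathcal V$. A *non-variable* is an element of $A\setminus\mathcal V$. For example, $c$ is a non-variable.

Take a symbol with $n\ge2$ essential arguments and put $c$ in its other arguments. This gives a term $\varphi(x_1,\dots,x_n)$ with the following properties in $A$.

- **(a)** $\mathrm{supp}(\varphi(a_1,\dots,a_n))\subseteq\bigcup_i\mathrm{supp}(a_i)$, with equality if the $a_i$ are distinct variables.
- **(b)** If $z_1,\dots,z_{n-1}$ are variables and $\varphi(a,z_1,\dots,z_{n-1})$ is a variable $z$, then $z=z_1$.

Property (a) follows from Lemma 4 and renaming. For (b), let $t$ represent $a$. The term $\varphi(t,z_1,\dots,z_{n-1})$ contains $z_1$, and it contains $z$ because it is convertible to $z$. If $z\neq z_1$, substituting $x$ for $z$ and $y$ for all other variables would give a projection.

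**Step 1: codes.** Order $\mathcal V$ like $\mathbb N$. Since $A$ is countable, there is an injection $a\mapsto a'$ from $A$ to $\mathcal V$ such that $a'$ is greater than every variable in $\mathrm{supp}(a)$. Write $a^{(i)}$ for its $i$-fold iterate.

The *level* of $a$ is the largest $i$ such that $a=b^{(i)}$ for some $b$. It is finite because $z<z'$ for every variable $z$. Non-variables have level 0, and the level of $a'$ is one more than that of $a$. Put
$$g_i=c^{(2i)}\ \ (1\le i<n),\qquad\Gamma=\{g_1,\dots,g_{n-1}\},$$
$$e(a)=\varphi(a,g_1,\dots,g_{n-1}),\qquad d(a)=e\big(e(a)'\big).$$
By (b), $e(a)$ is a non-variable or equals $g_1$. So $e(a)'$ has level 1 or 3 and is not in $\Gamma$. By (a),
$$\mathrm{supp}(d(a))=\{e(a)'\}\cup\Gamma .$$
Thus $d(a)$ is a non-variable, and it determines $e(a)$.

For non-variables $a,b$ and $j\in\{0,2\}$, put
$$\langle a,b\rangle_j=\varphi\big(a^{(j+1)},b^{(j+2)},\dots,b^{(j+n)}\big).$$
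The $n$ arguments are variables of the distinct levels $j+1,\dots,j+n$, so they form the support. Thus $\langle a,b\rangle_j$ is a non-variable, and it determines $a$ and $b$.

Call the elements $\langle a,b\rangle_2$ *special*. Their supports are nonempty and contain only variables of level at least 3. Hence $c$, the elements $d(a)$ and the elements $\langle a,b\rangle_0$ are not special. A *key* is a variable $a'$ with $a$ special. Every key has level 1.

**Step 2: the function $h$.** For $u,v\in A$, let $z$ be the greatest variable in $(\mathrm{supp}(u)\cup\mathrm{supp}(v))\setminus\Gamma$, and define
$$
\delta(u,v)=\begin{cases}
z&\text{if } z\in\mathrm{supp}(u),\\
b&\text{if } z\notin\mathrm{supp}(u)\text{ and } z=b',\\
c&\text{otherwise, or if there is no such } z.
\end{cases}
$$
Define $h\colon A\to A$ as follows.

- If $a$ is not a key, then $h(a)=a'$.
- If $k$ is a key of the form $\big(\langle\langle d(a),d(b)\rangle_0,w\rangle_2\big)'$, then $h(k)=\delta(e(a),e(b))$. By Step 1, $k$ determines $e(a)$ and $e(b)$.
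- If $k$ is any other key, then $h(k)=c$.

For every key $k$, all variables in $\mathrm{supp}(h(k))$ are smaller than $k$. To see this in the second case, note that each of them is at most some variable in $\mathrm{supp}(e(a))\cup\mathrm{supp}(e(b))$. Every variable in $\mathrm{supp}(e(a))$ is smaller than $e(a)'$, and
$$e(a)'<d(a)^{(1)}<\big(\langle d(a),d(b)\rangle_0\big)^{(3)}<k .$$
The same argument works for $b$, with $d(b)^{(2)}$ in the second place.

**Step 3: $\delta(e(a),e(h(a)))=a$ for every $a\in A$.** Let $z$ be as in the definition of $\delta$.

Suppose first that $a$ is not a key and $a'\notin\Gamma$. Then $\mathrm{supp}(e(h(a)))=\{a'\}\cup\Gamma$ and $\mathrm{supp}(e(a))\subseteq\mathrm{supp}(a)\cup\Gamma$. So $z=a'$ and $z\notin\mathrm{supp}(e(a))$, and $\delta$ returns $a$.

Otherwise $a$ is a key or $a'\in\Gamma$. In both cases $a$ is a variable of odd level, so $a\notin\Gamma$ and $\mathrm{supp}(e(a))=\{a\}\cup\Gamma$. Every variable in $\mathrm{supp}(h(a))$ is smaller than $a$ or belongs to $\Gamma$. By (a), the same holds for $\mathrm{supp}(e(h(a)))$. So $z=a$, and $\delta$ again returns $a$.

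**Step 4: the term $K$.** Since $e(a)$ is never a key, $h(e(a))=e(a)'$. If $a$ is a non-variable that is not special, then none of $a,a',a'',\dots$ is a key, so $h^i(a)=a^{(i)}$ for all $i$. Consequently, in the expression
$$h\Big(h\Big(\big\langle\langle d(x),d(h(x))\rangle_0,\ d(y)\big\rangle_2\Big)\Big),$$
every prime occurring in the definitions of $g_i$, $d$ and $\langle\cdot,\cdot\rangle_j$ can be replaced by an application of $h$ without changing the value. The result is a term $K$ over $\mathcal F\cup\{h\}$ with $\mathcal V(K)=\{x,y\}$.

Evaluate $K$ at $x=a$ and $y=b$. Of the two outermost occurrences of $h$, the inner one produces a key. The outer one sends this key to $\delta(e(a),e(h(a)))$, which is $a$ by Step 3.

So $(A,h)$ is a model of $\mathcal R'=\mathcal R\cup\{K\to x,\ h(x)\to h(x)\}$. If two terms over $\mathcal F$ are $\mathcal R'$-convertible, evaluating them in $A$ shows that they are $\mathcal R$-convertible. Finally, every term containing $h$ is $\mathcal R'$-reducible, and both new left-hand sides contain $h$. Hence $\mathrm{NF}(\mathcal R')=\mathrm{NF}(\mathcal R)$. ∎

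### Proof of Theorem 15

One direction is Proposition 1. Suppose that $\mathcal R$ has UNC.

In both cases we construct a model $\mathcal A$ of $\mathcal R$ with carrier $\mathrm T(\mathcal F,\mathcal V)$. Write $[t]$ for the value of $t$ under the identity assignment. We also give a finite extension $\mathcal S$ of $\mathcal R$ by admissible rules such that $t\to^*_{\mathcal S}[t]$ for all $t$. Since $s\sim t$ implies $[s]=[t]$, this $\mathcal S$ is confluent.

For a finite set $G$ of ground terms, a *set of representatives* $B$ contains one term from each class that meets $G$. This term is the normal form if the class has one, and a member of $G$ otherwise. By Lemma 4, all members of $B$ are ground, and none is convertible to a variable.

**Shallow TRSs.** Let $G$ consist of $c$ and all ground subterms of the rules, and let $B$ be a set of representatives. Put
$$P=\mathcal V\cup B\cup\{f(a_1,\dots,a_n)\mid f\in\mathcal F,\ a_i\in\mathcal V\cup B\}.$$
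In each class that meets $P$, select a member of $P$ by the first applicable clause:

1. the member of $\mathcal V\cup B$ (there is at most one);
2. a normal form;
3. a term $p$ with $\mathcal V(p)=\mathrm{supp}(p)$.

The third choice is always available, by substituting a member of $B$ for the variables outside the support. Let $\pi(t)$ denote the term selected in the class of $t$. In all three cases $\mathcal V(\pi(t))=\mathrm{supp}(t)$.

If $p\in P$ is a normal form, then $\pi(p)=p$, by UNC and the choice of $B$. So the rules $p\to\pi(p)$ with $p\in P$ and $p\ne\pi(p)$ are admissible. Up to renaming there are finitely many of them. Add them to $\mathcal R$ to obtain $\mathcal S$.

Fix an injection $t\mapsto x_t$ from terms to variables, and let $\theta$ map each $x_t$ to $t$. Put $t^\#=t$ if $t\in B$, and $t^\#=x_t$ otherwise. Then $t^\#\theta=t$. Define
$$f^{\mathcal A}(t_1,\dots,t_n)=\pi\big(f(t_1^\#,\dots,t_n^\#)\big)\theta .$$
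Then $f(t_1,\dots,t_n)\to^=_{\mathcal S}f^{\mathcal A}(t_1,\dots,t_n)$, and hence $t\to^*_{\mathcal S}[t]$ by induction.

It remains to show that $\mathcal A$ is a model. By induction, each member of $G$ evaluates to its representative. Let $\alpha$ be an assignment and put $\beta(x)=\alpha(x)^\#$. We claim that each side $u$ of a rule has the value $\pi(u\beta)\theta$ under $\alpha$.

If $u$ is a variable, then $u\beta\in\mathcal V\cup B$, so $\pi(u\beta)\theta=u\beta\theta=\alpha(u)$. If $u=f(u_1,\dots,u_n)$, each $u_i$ is a variable or belongs to $G$. Its value $t_i$ therefore satisfies $t_i^\#\sim u_i\beta$, and the claim follows from the definition of $f^{\mathcal A}$. Since $l\beta\sim r\beta$, the two sides of a rule $l\to r$ have the same value.

**Left-linear right-ground TRSs.** Let $G$ be the set of right-hand sides, and let $B$ be a set of representatives. Put
$$
f^{\mathcal A}(t_1,\dots,t_n)=\begin{cases}
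b&\text{if } f(t_1,\dots,t_n)\sim b\in B,\\
f(t_1,\dots,t_n)&\text{otherwise.}
\end{cases}
$$
Under any assignment, both sides of a rule $l\to r$ evaluate to the representative of $r$. So $\mathcal A$ is a model.

Define *canonical* terms inductively. They are the variables, the members of $B$, and the terms $f(a_1,\dots,a_n)$ that have canonical arguments and are not convertible to a member of $B$. Every $[t]$ is canonical.

For canonical $a$, define its truncation $a{\restriction}k$ as follows. If $a\in B$, it is $a$. Otherwise, it is a fresh variable if $k=0$ or $a\in\mathcal V$, and it is $f(a_1{\restriction}(k-1),\dots,a_n{\restriction}(k-1))$ if $k>0$ and $a=f(a_1,\dots,a_n)$. All fresh variables are distinct, so $a$ is an instance of $a{\restriction}k$.

*Claim. Let $p$ be linear, with function symbols only at depths less than $k$. If a canonical term $a$ is convertible to an instance of $p$, then so is $a{\restriction}k$.*

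We use induction on $p$. The claim is clear if $p\in\mathcal V$ or $a\in B$. Otherwise the class of $a$ contains no right-hand side, so no conversion from $a$ has a root step. Then $p=f(p_1,\dots,p_n)$ and $a=f(a_1,\dots,a_n)$, and each $a_i$ is convertible to an instance of $p_i$. The induction hypothesis and the linearity of $p$ give the claim.

Fix $k$ greater than the depth of all positions in the rules. Let $s=f(a_1,\dots,a_n)\sim b\in B$, where the $a_i$ are canonical. Take a conversion from $s$ to a right-hand side, and cut it before its first root step, if there is one. It now ends in an instance of a side $p=f(p_1,\dots,p_n)$ of a rule. The term $p$ is linear, and all its instances are convertible to $b$. By the claim,
$$s'=f(a_1{\restriction}k,\dots,a_n{\restriction}k)\sim b .$$
If $s'$ is a normal form, then $s'=b$ by the choice of $B$, and so $s=b$. Otherwise $s'\to b$ is an admissible rule that rewrites $s$ to $b$.

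These rules have bounded size, so there are finitely many up to renaming. Adding them to $\mathcal R$ gives $t\to^*_{\mathcal S}[t]$ by induction on $t$. ∎

### Proof of Theorem 20

Admissibility of a rule is $\Sigma^0_1$, and confluence of a finite TRS is $\Pi^0_2$. So the existence of a finite completion is $\Sigma^0_3$.

For hardness we use two known results.

- The set of indices of cofinite recursively enumerable sets is $\Sigma^0_3$-complete [Soa87].
- Confluence is persistent [AT97]: if the rules of a TRS are well sorted under an assignment of sorts, and the TRS is confluent on well-sorted terms, then it is confluent on all terms.

From an index of a recursively enumerable set $W\subseteq\mathbb N$, construct a deterministic counter machine with initial state $q_0$ and final state $q_1\ne q_0$. Every state other than $q_1$ has exactly one instruction, and $q_1$ has none. Started with counters $(n,0,\dots,0)$, the machine reaches $q_1$ iff $n\in W$, and then its first counter holds $n$.

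Each state becomes a function symbol, with one argument per counter and one further argument $v$. Let $\mathcal M$ contain the rule
$$q(\dots,x_i,\dots,v)\to q'(\dots,\mathsf s(x_i),\dots,v)$$
for each increment instruction, and the rules
$$q(\dots,0,\dots,v)\to q'(\dots,0,\dots,v),\qquad q(\dots,\mathsf s(x_i),\dots,v)\to q''(\dots,x_i,\dots,v)$$
for each test-and-decrement instruction. Let $\mathcal H$ consist of
$$\mathsf H(x,x',\mathsf s(y))\to\mathsf H(\mathsf s(x),\mathsf s(x'),y),\qquad \mathsf H(x,x',0)\to q_0(x,0,\dots,0,\mathsf m(x')).$$
Let $\mathcal O$ consist of $\mathcal M$, $\mathcal H$ and
$$
\begin{array}{ll}
\mathsf m(\mathsf s(x))\to\mathsf t(\mathsf m(x)),\qquad & q_1(\mathsf s(x),\vec y,\mathsf t(v))\to q_1(x,\vec y,v),\\
\mathsf m(0)\to\mathsf b, & q_1(0,\vec y,\mathsf b)\to\mathsf e .
\end{array}
$$
The TRS $\mathcal O$ is orthogonal and hence confluent. The rules of $\mathcal M$ and $\mathcal H$ erase no variable, so they can be reversed. Put
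$$\mathcal R=\mathcal O\cup\mathcal M^{-1}\cup\mathcal H^{-1}\cup\{\mathsf H(0,0,y)\to\mathsf e\}.$$
This TRS is linear. Let $l_n=q_0(\mathsf s^n(0),0,\dots,0,\mathsf t^n(\mathsf b))$. It is reducible, and $\mathsf H(0,0,\mathsf s^n(0))\to^*_{\mathcal O}l_n$. So $l_n\to\mathsf e$ is admissible. Moreover, $l_n\to^*_{\mathcal O}\mathsf e$ if $n\in W$.

*Claim. $\mathcal S=\mathcal R\cup\{l_n\to\mathsf e\mid n\notin W\}$ is confluent.*

Use three sorts: one for terms headed by $0$ or $\mathsf s$, one for terms headed by $\mathsf b$, $\mathsf t$ or $\mathsf m$, and one for terms headed by $\mathsf e$, $\mathsf H$ or a state. The argument of $\mathsf t$ and the last argument of each state have the second sort. All other arguments have the first sort. By persistence, it suffices to consider well-sorted terms. In these, $\mathsf e$ is never a proper subterm.

In a class that does not contain $\mathsf e$, every $\mathcal R$-conversion is an $\mathcal O$-conversion, so any two members are joinable.

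Now let $u\sim\mathsf e$. We show that $u\to^*_{\mathcal S}\mathsf e$. Follow a conversion from $u$ until it first reaches $\mathsf e$. This shows that $u$ is $\mathcal O$-convertible to $\mathsf e$ or to some $\mathsf H(0,0,w)$. In the first case $u\to^*_{\mathcal O}\mathsf e$. In the second case, $u$ and $\mathsf H(0,0,w)$ have a common $\mathcal O$-reduct $u'$, and there are three possibilities.

- The root of $u'$ is $\mathsf H$. Then $\mathcal H^{-1}$ leads from $u'$ back to $\mathsf H(0,0,w)$, which rewrites to $\mathsf e$. This is the only possibility if $w$ contains a variable.
- $w=\mathsf s^n(0)$ with $n\in W$. Then $\mathsf H(0,0,w)\to^*_{\mathcal O}\mathsf e$, and we are in the first case.
- $w=\mathsf s^n(0)$ with $n\notin W$, and the root of $u'$ is not $\mathsf H$. Then $u'$ is a configuration of the run on input $n$, and its last argument is a reduct of $\mathsf m(\mathsf s^n(0))$. Using $\mathcal M^{-1}$ and the $\mathsf m$-rules, $u'\to^*_{\mathcal R}l_n\to_{\mathcal S}\mathsf e$.

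This proves the claim. So $\mathcal R$ has UNC for every $W$, and it has a finite completion if $W$ is cofinite.

Conversely, for $n\notin W$ let $X_n$ be the set of terms
$$q(\mathsf s^{i_1}(0),\dots,\mathsf s^{i_k}(0),\mathsf t^n(z))$$
such that the machine never halts from the configuration $(q;i_1,\dots,i_k)$. Only machine rules apply to these terms, in either direction. Since the machine is deterministic, $X_n$ is closed under $\leftrightarrow_{\mathcal R}$.

After substituting $\mathsf b$ for $z$, each of these terms has exactly one redex position, the root, at distance $n+1$ from $\mathsf b$. One of them becomes $l_n$, which is convertible to the normal form $\mathsf e$. If $W$ is not cofinite, Lemma 16 therefore shows that $\mathcal R$ has no finite completion. ∎
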